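# A Subsumption Interval Has an Ideal Downward Refinement Operator If and Only If It Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refinement operator is called *ideal* if it is locally finite, complete and proper. Van der Laag and Nienhuys-Cheng showed that no ideal operator exists for the set of all clauses under θ-subsumption when the language has a predicate of arity at least two. We determine what happens in every *interval*, the set of all clauses between two given clauses. Constants and function symbols are allowed. An interval has an ideal downward operator if and only if it is finite up to equivalence. This remains true if the operator need not be computable and only has to reach every clause from the top of the interval. The condition is decidable. Upward refinement behaves differently: an interval has an ideal upward operator if and only if it has no dense subinterval, and some infinite intervals satisfy this condition.

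## 1 Introduction

Many systems in Inductive Logic Programming search for a clause by repeatedly specializing or generalizing a candidate. Following Shapiro [16], the permitted steps are described by a *refinement operator*. Such an operator should offer finitely many steps at each clause, should never step to an equivalent clause, and should be able to reach every specialization or generalization. Van der Laag and Nienhuys-Cheng [10] proved that under θ-subsumption these demands conflict, in both directions, if the search space consists of all clauses of a language with a predicate of arity at least two.

Their proof exhibits one unfortunate clause for each direction, so it does not decide the matter for smaller search spaces. A learner often has bounds on its target: a clause $A$ that is general enough, and a clause $B$, such as a bottom clause, that is specific enough. It then searches the interval $[A,B]$ of all clauses between them. This raises three questions.

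1. Which intervals have an ideal downward refinement operator?
2. Do more intervals qualify if we only require *weak* completeness, meaning that every clause is reachable from $A$?
3. Which intervals have an ideal upward refinement operator?

*Example 1.* Let $A$ be the empty clause $\square$ and let $B=\{edge(a,b)\}$. A generalization of $B$ can be drawn as a bipartite graph, with the first arguments on one side and the second arguments on the other. If $a$ and $b$ are connected, the clause folds onto a shortest path between them. It is then equivalent to one of

$$Z_0=B,\qquad Z_1=\{edge(a,Y_1),\,edge(X_1,Y_1),\,edge(X_1,b)\},\qquad \ldots$$

where $Z_k$ has $2k+1$ literals and $Z_{k+1}$ properly subsumes $Z_k$. Otherwise the clause is equivalent to $\square$, $\{edge(X,Y)\}$, $\{edge(a,Y)\}$, $\{edge(X,b)\}$ or $\{edge(a,Y),edge(X,b)\}$.

A downward chain from $\square$ to $Z_k$ must jump from these five classes to some $Z_j$ with $j\ge k$. Starting from $\square$, a locally finite and proper operator offers only finitely many such jumps, so it misses some $Z_k$. This interval does have an ideal upward operator, by Theorem 7.

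Our main result, Theorem 15, answers the first two questions. Downward refinement fails in *every* interval with infinitely many equivalence classes, even with weak completeness. This is best possible, since finite intervals have ideal operators. Theorem 7 answers the third question.

**Related work.** The classical nonexistence results are collected in [14], and Niblett [13] discussed the difficulty of avoiding nonreduced clauses. Ideal operators have been obtained by changing the ordering, for instance through object identity [5] or subsumption relative to a bottom clause [17]. We keep ordinary θ-subsumption.

For function-free clauses, subsumption is the homomorphism order of relational structures. Nešetřil and Tardif [12] described its covers. A structure has a finite frontier of proper generalizations exactly when its core is acyclic, apart from cycles through constants [8, 1, 3]. Our upward theorem extends this theory to intervals and function symbols, and Lemmas 1 and 6 adapt its methods.

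Larose, Loten and Tardif [11] and Briceño et al. [2] characterized the individual structures with finite duality. Lemma 4 is a version of their connectivity argument. Ten Cate et al. [4] studied finite duality relative to a second structure and proved it decidable. Intervals of undirected graphs and of oriented trees are analysed in [7, 9]. The chain of oriented paths of height three in [9] is a constant-free analogue of Example 1. To our knowledge, the characterization of arbitrary intervals in Theorem 15 is new, even without function symbols.

**Outline of the article.** Section 2 fixes the terminology. Section 3 derives necessary conditions for the existence of refinement operators. Section 4 treats upward refinement and Section 5 downward refinement. Section 6 lists open problems.

## 2 Notation and Definitions

### 2.1 Notation

A clause $C$ is a finite set of literals. We write $|C|$ for its number of literals and $s(C)$ for its number of distinct terms, subterms included. In proofs, $o,p,q,v,w,x,y,z$ denote variables, and $t(x)$ denotes a term whose only variable is $x$. Substitutions are composed from left to right.

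A *map* $\theta:C\to D$ is a substitution on the variables of $C$ with $C\theta\subseteq D$. We write $C\succeq D$ if there is one, and $\sim$ and $\succ$ for the associated equivalence and strict order. A map is *plain* if it sends variables to variables. If it is also injective, it is an *embedding* and its image is a *copy* of $C$. If $\theta\sigma$ is an embedding, then so is $\theta$.

The clause $C+D$ is the union of $C$ and $D$ after renaming their variables apart. Thus $C+D\succeq E$ iff $C\succeq E$ and $D\succeq E$.

Throughout, $A\succeq B$ are fixed clauses and $[A,B]=\{C\mid A\succeq C\succeq B\}$. We use the following elementary facts freely.

- Up to renaming, only finitely many literals generalize a literal of $B$. Hence, up to renaming, only finitely many generalizations of $B$ have a given number of literals or of variables.
- There are finitely many maps between two clauses.
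- Every clause has an equivalent *reduced* subset, that is, one equivalent to none of its proper subsets. A map from a reduced clause to itself permutes its variables [15].

### 2.2 Definitions

For the ordering we use these notions.

- A set $\mathcal D\subseteq[A,B]$ is *initial* if it contains every clause of $[A,B]$ that subsumes one of its members.
- An interval or initial set is *finite* if it has finitely many equivalence classes.
- A clause $E\in[A,B]$ is *shallow* if $[A,E]$ is finite.
- A pair $C\succ D$ is a *cover* if no clause lies strictly between them. An interval $[C,D]$ with $C\succ D$ is *dense* if it contains no cover.
- A *frontier* of $E\in[A,B]$ is a finite set of proper generalizations of $E$ in $[A,B]$ such that every proper generalization of $E$ in $[A,B]$ subsumes one of them.
- A clause $E\in[A,B]$ has *finite duality* if there is a number $k$ such that every $X\succeq B$ with $X\not\succeq E$ has a subset $X_0\not\succeq E$ with $|X_0|\le k$.

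A *downward refinement operator* $\rho$ on $[A,B]$ assigns to each clause of the interval a set of its specializations in the interval. A *$\rho$-chain* is a sequence $C_0,\dots,C_n$, $n\ge0$, with $C_{i+1}\in\rho(C_i)$. The operator is

- *finitely branching* if every $\rho(C)$ is a finite set, and *locally finite* if this set is also computable from $C$;
- *proper* if $C\succ D$ for all $D\in\rho(C)$;
- *complete* if, whenever $C\succ D$ in $[A,B]$, some $\rho$-chain leads from $C$ to an equivalent of $D$;
- *weakly complete* if this holds for $C=A$;
- *ideal* if it is locally finite, proper and complete.

Ideal upward operators are defined dually.

The *incidence graph* of a set of literals is the bipartite multigraph on its variables and literals with one edge for each occurrence of a variable in a literal. The words *connected*, *component*, *distance*, *tree* and *forest* refer to this graph. In particular, no literal of a forest repeats a variable, and a ground literal is a component by itself. A *link* is a literal with at least two variables. A variable is *inner* if it occurs in at least two links.

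Let $T$ be a tree rooted at a variable. Every literal has a parent variable, and its other variables are called *children* of that variable. We write $T[q]$ for the set of literals below the variable $q$, and always count $q$ among the variables of $T[q]$. For a literal $L$, the set $T[L]$ consists of $L$ and the literals below it.

## 3 Conditions for the Existence of Refinement Operators

### 3.1 Frontiers and Forests

We use the sparse incomparability lemma of Feder and Vardi [6, Theorem 5]. For a finite relational structure $\mathfrak E$ and numbers $k,d$, it provides a finite structure $\mathfrak X$ with a homomorphism to $\mathfrak E$ and with two further properties. Any $k$ or fewer tuples of $\mathfrak X$ form a forest. Every structure with at most $d$ elements that receives a homomorphism from $\mathfrak X$ also receives one from $\mathfrak E$.

**Lemma 1.** *If $E\in[A,B]$ has a frontier, then $E\sim A+F$ for some forest $F$.*

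*Proof.* Write each nonground literal $L$ of $E$ as $L^\circ(x_1,\dots,x_n)$, where $x_1,\dots,x_n$ lists its variable occurrences, and introduce an $n$-ary relation symbol $R_L$. Let $\mathfrak E$ be the structure on the variables of $E$ in which $R_L$ holds of just this tuple. For a member $D$ of the frontier, let $\mathfrak D$ be the structure on the terms of $D$ and one extra element in which $R_L(t_1,\dots,t_n)$ holds iff $L^\circ(t_1,\dots,t_n)\in D$.

Take $\mathfrak X$ as above, with $k=|E|$ and with $d$ at least the size of each $\mathfrak D$. Regard its elements as variables. Let $X$ consist of the ground literals of $E$ and the literals $L^\circ(\bar y)$ for which $R_L(\bar y)$ holds in $\mathfrak X$. Then $X\succeq E$. Moreover, $X$ subsumes no member of the frontier, since $E$ subsumes none. Hence $A+X\sim E$. A map $E\to A+X$ uses a set $F$ of at most $|E|$ literals of $X$. This set is a forest, and $E\sim A+F$. □

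### 3.2 Shallow Clauses

In the next two lemmas, suppose that $[A,B]$ has a finitely branching, proper and weakly complete downward operator $\rho$.

**Lemma 2.** *For every finite initial set $\mathcal D$ there are finitely many clauses of $[A,B]\setminus\mathcal D$, called exits, such that every clause of $[A,B]\setminus\mathcal D$ is subsumed by an exit.*

*Proof.* Let $\mathcal D$ have $d$ classes. By properness, a $\rho$-chain from $A$ that ends outside $\mathcal D$ has a member outside $\mathcal D$ within its first $d$ steps. Take as exits all clauses outside $\mathcal D$ that are reachable from $A$ in at most $d$ steps. □

**Lemma 3.** *Let $E$ be shallow.*

1. *$E\sim A+F$ for some forest $F$.*
2. *$E$ has finite duality.*
3. *If $K\in[A,B]$ and $K\not\succeq E$, there is a shallow $D$ with $D\succeq K$ and $D\not\succeq E$.*

*Proof.* Part 1 follows from Lemma 1. For the other parts, consider the exits of $[A,E]$, and let $k$ bound their sizes.

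If $X\succeq B$ and $X\not\succeq E$, some exit subsumes $A+X$. It then subsumes $A+X_0$ for some $X_0\subseteq X$ with $|X_0|\le k$. The exit does not subsume $E$, so $X_0\not\succeq E$. This proves part 2.

For part 3, let $D$ be maximally general among the exits that subsume $K$. A proper generalization of $D$ in $[A,B]$ is subsumed by no exit, so it lies in $[A,E]$. Hence $D$ is shallow. □

### 3.3 Changing One Variable at a Time

Two maps $W\to E$ are *homotopic* if they are joined by a sequence of maps $W\to E$ in which consecutive members differ on at most one variable.

**Lemma 4.** *Let $E$ have finite duality, let $Y\succeq E$, and let $\gamma:Y\to B$. If $\varphi,\psi:W\to Y$ satisfy $\varphi\gamma=\psi\gamma$, then there is a map $\sigma:Y\to E$ such that $\varphi\sigma$ and $\psi\sigma$ are homotopic.*

*Proof.* Let $k$ witness finite duality. Starting with $\iota_0=\varphi$, form substitutions $\iota_1,\iota_2,\dots$ in $k+2$ rounds. A round has one step for each variable $w$ of $W$, and this step changes only the value of $w$. In the first $k+1$ rounds the new value is a fresh variable, which we call a clone of $w$. In the last round it is $w\psi$. Put $X=Y\cup\bigcup_i W\iota_i$. Extending $\gamma$ by sending every clone of $w$ to $w\varphi\gamma$ shows that $X\succeq B$.

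Let $X_0\subseteq X$ have at most $k$ literals. For each of them outside $Y$, select a step $i$ such that it lies in $W\iota_i$. Some round $j\le k+1$ contains no selected step. Fix the variables of $Y$. Send a clone of $w$ to $w\varphi$ if it was made before round $j$, and to $w\psi$ otherwise. Literals selected before round $j$ go into $W\varphi$, and those selected after it go into $W\psi$. Thus $X_0\succeq Y\succeq E$.

By finite duality there is a map $\sigma:X\to E$. The maps $\iota_i\sigma$ form the required sequence. □

**Lemma 5.** *Let $T$ be a tree and let $F\subseteq E$ be a forest. Suppose that every map $T\to E$ is an embedding into $F$. Then homotopic maps $T\to E$ agree on the inner variables of $T$.*

*Proof.* Suppose one step changes the image of an inner variable $v$ from $x$ to $x'$. Choose two links containing $v$, and one more variable from each. Let $y_1,y_2$ be the images of these two variables. Then $x,x',y_1,y_2$ are distinct. The four images of the two links form a cycle through $x,y_1,x',y_2$ in $F$, a contradiction. □

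## 4 Upward Refinement

**Refinement operator $\delta$.** For $C\in[A,B]$ let $b(C)=s(C)\,2^{|C|}$. Then $\delta(C)$ consists of all proper generalizations of $C$ in $[A,B]$ whose variables are among $X_1,\dots,X_{b(C)}$.

This operator is proper. It is locally finite because subsumption is decidable.

**Lemma 6.** *If $C\in[A,B]$ and $C\sim A+F$ for a forest $F$, then $\delta(C)$ is a frontier of $C$.*

*Proof.* Let $E\subseteq A+F$ be reduced and equivalent to $C$. Then $E$ embeds in $C$, so $b(E)\le b(C)$. Let $X\in[A,B]$ with $X\succ E$, and take $\theta:X\to E$. Since $A\succeq X$ and $E\not\succeq X$, some component $T\subseteq F$ of $E$ does not subsume $X$.

If $T$ is not ground, root it at a variable. The *type* of a variable $x$ of $X$ is the set of $L\in T$ for which some plain map $T[L]\to X$ sends the parent of $L$ to $x$. If $T$ is ground, let all types be empty. Obtain $X'$ from $X$ by identifying variables that have the same type and the same image under $\theta$. Then $X\succeq X'\succeq E$, and $X'$ has at most $b(C)$ variables.

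There is no plain map $T\to X'$. This is clear for ground $T$. Otherwise we show, by induction from the leaves, that if a plain map $T[L]\to X'$ sends the parent of $L$ to the class of $x$, then $L$ is in the type of $x$. The image of $L$ comes from a literal $L'$ of $X$. As $L$ repeats no variable, there is a plain map of $L$ onto $L'$. By induction it extends to all of $T[L]$. It sends the parent of $L$ to a variable with the same type as $x$, as required. Applied at the root, this would turn a plain map $T\to X'$ into a map $T\to X$.

Since $E$ is reduced and $X'\succeq E$, any map $E\to X'$ would be plain. Hence $X'\succ E$, and a variant of $X'$ lies in $\delta(C)$. □

**Theorem 7.** *For clauses $A\succeq B$ the following are equivalent.*

1. *$[A,B]$ has an ideal upward refinement operator.*
2. *Every clause of $[A,B]$ is equivalent to $A+F$ for some forest $F$.*
3. *$[A,B]$ has no dense subinterval.*

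*In that case $\delta$ is ideal.*

*Proof.* (1 ⇒ 2, 3). The values of an ideal upward operator are frontiers, so Lemma 1 gives 2. If $C\succ D$, a maximally specific member of the frontier of $D$ among those subsumed by $C$ forms a cover with $D$. This gives 3.

(2 ⇒ 1). Let $D\succ C_0$. As long as $D\succ C_i$, Lemma 6 gives $C_{i+1}\in\delta(C_i)$ with $D\succeq C_{i+1}$. If $D$ has at most $b(C_i)$ variables, choose a variant of $D$. The process stops, since infinitely many inequivalent generalizations of $B$ have unboundedly many variables. So $\delta$ is complete.

(3 ⇒ 2). Suppose $E$ violates 2. Take a variable $v_t$ for each term $t$ of $E$. Let $E^*$ consist of all literals $L(v_{t_1},\dots,v_{t_n})$, $n\ge0$, such that $L(x_1,\dots,x_n)$ is a literal with exactly the displayed variables, each occurring once, and $L(t_1,\dots,t_n)\in E$. Then $E^*\succeq E$, and every generalization of $E$ has a plain map to $E^*$.

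A finite multigraph has finite covering graphs of arbitrarily large girth, by the residual finiteness of free groups. A covering of the incidence graph of $E^*$ with girth above $2|E|$ defines a clause $X\succeq E$. Maps from forests lift to coverings, so every forest that subsumes $E$ subsumes $X$. Put $E'=A+X$. Then $E'\succ E$, for otherwise the last step of the proof of Lemma 1 would show that $E$ satisfies 2.

Suppose $C\succ D$ is a cover in $[E',E]$. Lemma 1, applied to the interval $[C,D]$, gives $D\sim C+F$ for a forest $F$. Now $F\succeq E$, so $F\succeq E'\succeq C$ and $D\succeq C$, a contradiction. Thus $[E',E]$ is dense. □

The infinite interval of Example 1 satisfies condition 2.

## 5 Downward Refinement

Until Theorem 15, assume that $[A,B]$ is infinite and has a finitely branching, proper and weakly complete downward operator. We reach a contradiction in three stages.

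First we find an increasing sequence of trees whose union contains only finitely many copies of a certain finite tree. These copies are called anchors. Next we select two variables far from the anchors that cannot be distinguished by anchor-free trees. Finally we glue two trees at these variables and obtain a clause that violates Lemma 3(3).

### 5.1 The Limit Tree

**Lemma 8.** *There are trees $T_1\subsetneq T_2\subsetneq\cdots$, sharing no variable with $A$, such that the clauses $G_n=A\cup T_n$ satisfy the following.*

1. *Each $G_n$ is shallow, $|T_1|>|A|$, and $T_1$ has an inner variable.*
2. *Every map $T_n\to G_m$ is an embedding into $T_m$.*
3. *For every $n$ there is a $k$ such that every clause that subsumes some $G_m$ and contains no copy of $T_n$ subsumes $G_k$.*

*Proof.* The intersection of a chain of infinite initial sets is infinite. Otherwise each set in the chain would contain one of the finitely many exits of the intersection, and then one exit would lie in all of them. By Zorn's lemma there is a minimal infinite initial set $\mathcal I$.

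Call a clause *admissible* if it subsumes a member of $\mathcal I$. The members of $\mathcal I$ not subsumed by a given admissible clause form a smaller initial set. Therefore:

(∗) An admissible clause subsumes all but finitely many classes of $\mathcal I$.

In particular, admissible clauses are closed under $+$. Every $E\in\mathcal I$ is shallow, because its proper generalizations in $[A,B]$ also form a smaller initial set.

Call an admissible clause *rigid* if every map from it to an admissible clause is an embedding. Every admissible clause has a rigid instance. Indeed, the tuple of its literals has finitely many admissible instances up to renaming, and we take a maximally specific one. The components of a rigid clause are rigid, by closure under $+$.

Connected rigid clauses have unbounded size. Otherwise there would be finitely many up to renaming. Their sum $N$ would be admissible, and $\mathcal I$ would lie in the finite interval $[A,A+N]$.

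Let $T$ be connected and rigid with $|T|>|A|$. Any map from $T$ to an admissible clause $A+X$ is an embedding into $X$. This has two consequences. First, Lemma 3(1), applied to $A+T$, shows that $T$ is a tree. Second, such trees of different sizes give inequivalent clauses $A+T$. By (∗), each of these trees embeds in a larger one. After renaming we obtain $T_1\subsetneq T_2\subsetneq\cdots$, and part 2 holds. A tree without inner variables has at most one link and so has bounded size. Starting with a large $T_1$ gives part 1.

By (∗), every admissible clause subsumes some $G_k$. If $X$ is admissible and contains no copy of $T_n$, then $A+X$ lies in one of the finitely many classes of $\mathcal I$ not subsumed by $T_n$. All these classes subsume a single $G_k$, which gives part 3. □

The admissible clauses are thus those that subsume some $G_m$, and every map from a $T_n$ to such a clause is an embedding. Put $U=\bigcup_nT_n$ and $G_\infty=A\cup U$. Each $G_n$ has a finite nonempty set of maps to $B$. By König's lemma we can fix a map $\gamma:G_\infty\to B$.

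**Lemma 9.** *Let $v$ be an inner variable of $T_n$.*

1. *The set $Z_n(v)$ of images of $v$ under maps $T_n\to G_\infty$ is finite.*
2. *For some $m$, every copy of $T_m$ in $U$ contains $v$.*

*Proof.* Suppose $\varphi,\psi:T_n\to G_\infty$ satisfy $\varphi\gamma=\psi\gamma$. Both go into some $G_l$, which has finite duality. Lemmas 4 and 5 give $\sigma:G_l\to G_l$ with $v\varphi\sigma=v\psi\sigma$. Since $\sigma$ is an embedding on $T_l$, we get $v\varphi=v\psi$. There are finitely many maps $T_n\to B$, so part 1 follows.

Choose $m$ so that every element of $Z_n(v)$ is attained by a map into $T_m$. An embedding $T_m\to U$ maps $Z_n(v)$ injectively into itself, hence onto itself. Its image therefore contains $v$. □

**Lemma 10.** *Every variable occurs in only finitely many literals of $U$.*

*Proof.* Suppose $v$ occurs in infinitely many. Then $v$ is inner in $T_n$ for large $n$. The finite sets $Z_n(v)$ decrease, so they are constant from some $n_0$ on.

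Deleting the vertex $v$ splits the literals of $U$ into infinitely many branches. No two branches are variants under a renaming that fixes $v$, since folding one onto the other would contradict Lemma 8(2). A branch with no inner variable other than $v$ has at most one link, so there are only finitely many such branches. Choose a branch $R$ that shares no literal with $T_{n_0}$ and has an inner variable $v'\ne v$.

The clauses $T_j\setminus R$ do not contain $v'$. By Lemmas 9(2) and 8(3), they all subsume a single $G_k$. Their sizes are unbounded. So for some $j\ge n_0$ there is a map $\theta:T_j\setminus R\to G_k$ that is not an embedding.

Now $v\theta\in Z_{n_0}(v)=Z_j(v)$, so some $\theta':T_j\to G_\infty$ has $v\theta'=v\theta$. Use $\theta'$ on $T_j\cap R$ and $\theta$ on the rest. The resulting map contradicts Lemma 8(2). □

By Lemmas 9(1) and 10, each $T_n$ has finitely many embeddings into $U$. Fix $r$ such that $T_r$ contains all copies of $T_1$ in $U$. An *anchor* of a set of literals is a copy of $T_r$ contained in it. Composition with an embedding $T_r\to U$ acts injectively, hence bijectively, on the embeddings $T_1\to U$. Therefore:

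(∗∗) For every embedding $\alpha:T_r\to U$ there is an embedding $\beta:T_1\to T_r$ such that $\beta\alpha$ is the identity on $T_1$.

By Lemma 8(3), fix $m_0$ such that every anchor-free admissible clause subsumes $G_{m_0}$. Put $M=s(B)\,s(G_{m_0})$.

### 5.2 Two Indistinguishable Variables

Root $U$ and all $T_n$ at the same variable of $T_1$. A variable $q$ is *far* if no variable of $U[q]$ occurs in an anchor of $U$. Since $U$ has finitely many anchors, all sufficiently deep variables are far. A variable $q$ of $T_m$ is *heavy in $T_m$* if $T_m[q]$ has more than $M$ variables.

Let $T$ be $U$ or some $T_m$. A term $u\ne q$ is a *substitute for $q$ in $T$* if
$$T[q]\{q/u\}\subseteq A\cup T.$$
Suppose this holds. Let $L$ be a link with parent $q$, and let $y$ be another variable of $L$. The literal $L\{q/u\}$ differs from $L$ and contains $y$, so it is a literal of $T$ with parent $y$. As $T$ is a tree, we conclude:

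(∗∗∗) $L$ has only the variables $q$ and $y$, and all variables of $u$ are children of $y$. In particular, $q$ does not occur in $u$. If $u$ is not ground, then $L$ is the only link with parent $q$.

**Lemma 11.** *There is a far variable $p$ such that $U[p]$ is infinite and every substitute for $p$ in $U$ is ground.*

*Proof.* By Lemma 10 and König's lemma there are far variables $q_0,q_1,\dots$, each a child of the preceding one. Suppose every $q_i$ has a nonground substitute $u_i$. By (∗∗∗), $q_i$ is the parent of exactly one link $L_i$, whose variables are $q_i$ and $q_{i+1}$. Furthermore $L_{i+1}=L_i\{q_i/u_i\}$, and the only variable of $u_i$ is $q_{i+2}$.

The literals $L_i$ have bounded length, so $u_i=q_{i+2}$ for all large $i$. For these $i$, the renaming $\{q_i/q_{i+2}\}$ injects the literals whose only variable is $q_i$ into those whose only variable is $q_{i+2}$. The number of such literals is bounded, so these injections are eventually bijective.

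For large $i$, sending every $q_{i+2j}$ to $q_i$ and every $q_{i+2j+1}$ to $q_{i+1}$, $j\ge0$, is therefore a map $U\to U$. Its restriction to a large $T_n$ contradicts Lemma 8(2). □

**Lemma 12.** *Let $m\ge m_0$ and let $q$ be heavy in $T_m$. Let $W\supseteq T_m[q]$ be an anchor-free clause, and let $\varphi:W\to G_m$ fix the variables of $T_m[q]$. Then some map $W\to G_m$ sends $q$ to a substitute for $q$ in $T_m$.*

*Proof.* Take a map $\eta:W\to G_{m_0}$. Identify the variables of $W$ that have the same image under both $\eta$ and $\varphi\gamma$. This gives a plain map $\psi:W\to W'$, where $W'$ has at most $M$ variables and $W'\succeq G_m$.

Put $Y=G_m+W'$. Map $Y$ to $B$ by $\gamma$ on $G_m$, and by the map induced by $\varphi\gamma$ on $W'$. Lemma 4 gives $\sigma:Y\to G_m$ such that $\varphi\sigma$ and $\psi\sigma$ are homotopic. On $T_m$, the map $\sigma$ is an automorphism. Composing with its inverse, we may assume that $\sigma$ fixes the variables of $T_m$.

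Now $\varphi\sigma$ fixes all variables of $T_m[q]$. The map $\psi\sigma$ does not, since it takes at most $M$ values on variables. Consider the first map of the homotopy that moves a variable $v$ of $T_m[q]$, say to $u$. If $v\ne q$, then all literals of $T_m$ containing $v$ lie in $T_m[q]$, so $\{v/u\}$ is a map $T_m\to G_m$. This is impossible, because such maps permute the variables of $T_m$. Hence $v=q$, and $u$ is a substitute. □

Fix $p$ as in Lemma 11. Choose $m_1\ge\max(r,m_0)$ such that $p$ is heavy in $T_{m_1}$, and such that $T_{m_1}$ contains every literal of $U$ in which $p$ or a child of $p$ occurs.

For $m\ge m_1$, take a deepest variable of $T_m[p]$ that is heavy in $T_m$, and let $x_m$ be one of its children in $T_m$. Then $T_m[x_m]$ has at most $M$ variables. The depth of $x_m$ tends to infinity, because every variable on an infinite path down from $p$ eventually becomes heavy. By the pigeonhole principle we can fix $n>m\ge m_1$ such that

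- $T_m[x_m]$ and $T_n[x_n]$ are variants under a renaming that sends $x_m$ to $x_n$;
- $x_m\gamma=x_n\gamma$;
- $x_n$ has distance greater than $2|T_m|$ from every anchor of $U$.

Let $S_1$ be a copy of $T_m$ on fresh variables, and let $S_2=T_n$. Let $y_1,y_2$ be the variables of $S_1,S_2$ that correspond to $x_m,x_n$, and let $p_1,p_2$ correspond to $p$. Put
$$H=A\cup S_1\cup S_2 .$$
Let $\pi:H\to G_n$ rename $S_1$ back to $T_m$ and fix $G_n$.

**Lemma 13.** *Let $\{i,j\}=\{1,2\}$. Let $V$ be an anchor-free tree with a variable $w$. If some map $\varphi:V\to H$ has $w\varphi=t(y_i)$, then some map $V\to H$ sends $w$ to $t(y_j)$.*

*Proof.* Rename $V$ apart from $H$, root it at $w$, and put $P=S_i[p_i]$.

*Cutting $V$.* Call a literal $L$ of $V$ *central* if, on the path from $w$ to $L$ inclusive, $\varphi$ sends every literal into $P$ and every variable to a nonground term. All literals containing $w$ are central, as $y_i$ lies strictly below $p_i$. The noncentral literals split into subtrees $V[L]$, where the parent $w'$ of $L$ occurs in a central literal.

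Such a subtree is of the *first kind* if $w'\varphi$ is ground. Otherwise it is of the *second kind*, and $L\varphi\notin P$. In that case $w'\varphi$ occurs both in a literal of $P$ and in a literal outside $P$. Hence $w'\varphi=t_{w'}(p_i)$ for some term $t_{w'}$.

*Sending $p$ to a ground term.* In each subtree of the second kind, replace its root $w'$ by $t_{w'}(p)$. Let $W$ be the union of the resulting clauses with $T_n[p]$. Then $\varphi\pi$, together with the identity on $T_n[p]$, is a map $W\to G_n$.

This map would embed any anchor of $W$ into $U$. As $p$ is far, the anchor would contain no variable of $T_n[p]$, so it would be an anchor of $V$. Thus $W$ is anchor-free.

Lemma 12 gives $\eta:W\to G_n$ such that $c=p\eta$ is a substitute for $p$ in $T_n$. All literals of $U$ containing $p$ lie in $T_n$. So $c$ is a substitute in $U$, and hence is ground. Under $\{p/c\}$, a literal with parent $p$ becomes either a ground literal, which lies in $A$, or a literal containing a child of $p$, which lies in $T_{m_1}$. Hence $P\{p_i/c\}\subseteq A\cup S_i$.

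*Mapping $P$.* We construct $\chi:P\to H$ with $p_i\chi=c$ and $y_i\chi=y_j$. Let $p_i=q_0,q_1,\dots,q_d=y_i$ be the variables on the path from $p_i$ to $y_i$. For $l<d$, the variable $q_l$ corresponds to a far and heavy variable. Lemma 12, applied to the subtree below that variable, gives $u_l\ne q_l$ with
$$S_i[q_l]\{q_l/u_l\}\subseteq A\cup S_i .$$
We take $u_0=c$.

Let $\chi_d:S_i[y_i]\to S_j[y_j]$ be the renaming with $y_i\chi_d=y_j$. Given $\chi_{l+1}:S_i[q_{l+1}]\to H$, extend it by the identity. It then sends every literal of $A\cup S_i$ into $H$, except possibly the link joining $q_l$ and $q_{l+1}$. By (∗∗∗), that link does not belong to $S_i[q_l]\{q_l/u_l\}$. So $\chi_l=\{q_l/u_l\}\chi_{l+1}$ is a map $S_i[q_l]\to H$. Put $\chi=\chi_0$.

Finally, use $\varphi\chi$ on the central literals, $\varphi$ on the subtrees of the first kind, and $\{w'/t_{w'}(p)\}\eta$ on those of the second kind. At the root $w'$ of a subtree the two prescriptions agree. Both give $w'\varphi$ for the first kind, and both give $t_{w'}(c)$ for the second. The resulting map sends $w$ to $t(y_j)$. □

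### 5.3 Nonexistence for Infinite Intervals

Let $\varepsilon=\{y_1/y_2\}$ and $K=H\varepsilon$. We write $z$ for the variable $y_2$ of $K$. Since $y_1\pi\gamma=y_2\pi\gamma$, the substitution $\pi\gamma$ is a map $K\to B$. Thus $K\in[A,B]$.

**Lemma 14.**

1. *$K\not\succeq G_n$.*
2. *Every map from $T_1$ or $T_r$ to $K$ is an embedding.*
3. *Every anchor of $K$ avoids $z$, and therefore lies in $S_1$ or in $S_2$.*

*Proof.* A map $K\to G_n$ would induce an embedding $S_1\to T_n$ and an automorphism of $S_2=T_n$. The first puts the image of $z$ within distance $2|T_m|$ of an anchor of $T_n$. The second puts it at a greater distance from every anchor of $T_n$. This proves part 1.

Let $C\subseteq K$ be connected, with $|C|\le|T_r|$. If $C$ avoids $z$, then $C\subseteq H$, so $C$ is admissible. Otherwise $C$ is a disjoint union $C_1\varepsilon\cup C_2$, where each $C_i\subseteq S_i$ is empty or is a tree containing $y_i$. If both are nonempty, $C_1$ is too small to contain an anchor, and Lemma 13 maps it into $H$ with $y_1$ sent to $y_2$. In every case we obtain a map $C\to G_n$ that sends $z$ to $x_m$ or $x_n$.

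Hence all subsets of $K$ with at most $|T_r|$ literals are admissible, which gives part 2. An anchor containing $z$ would be mapped onto an anchor of $U$ containing one of the far variables $x_m,x_n$. This is impossible, which gives part 3. □

**Theorem 15.** *For clauses $A\succeq B$ the following are equivalent.*

1. *$[A,B]$ is finite up to equivalence.*
2. *$[A,B]$ has an ideal downward refinement operator.*
3. *$[A,B]$ has a finitely branching, proper and weakly complete downward refinement operator.*
4. *Every clause of $[A,B]$ has finite duality.*

*Proof.* (1 ⇒ 2 ⇒ 3). Fix one representative of each class, and let $\rho(C)$ consist of the representatives properly subsumed by $C$. This operator is ideal, and every ideal operator satisfies 3.

(3 ⇒ 1). Suppose the interval is infinite, and use the construction above. By Lemmas 14(1) and 3(3), there are a shallow $D\not\succeq G_n$ and a map $\kappa:D\to K$. By Lemma 3(1) we may take $D$ to be reduced and of the form $A_0+F$, with $A_0\subseteq A$ and $F$ a forest. We show that $F\succeq H$. This gives the contradiction $D\succeq H\succeq G_n$.

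*The anchors of $F$ have a common variable.* Let $\alpha:T_r\to F$ be an embedding. By Lemma 14, $\alpha\kappa\pi$ is an embedding $T_r\to U$. By (∗∗), there is an embedding $\varphi:T_1\to T_r\alpha$ such that $\varphi\kappa\pi$ is the identity. Obtain $\psi$ in the same way from any other anchor of $F$. Then $\varphi$ and $\psi$ have the same composition with $\kappa\pi\gamma:D\to B$.

Since $D$ has finite duality, Lemma 4 gives $\sigma:D\to D$ such that $\varphi\sigma$ and $\psi\sigma$ are homotopic. Every map $T_1\to D$ is an embedding by Lemma 14(2), and it goes into $F$ because $|T_1|>|A|$. Fix an inner variable $v$ of $T_1$. Lemma 5 gives $v\varphi\sigma=v\psi\sigma$, and so $v\varphi=v\psi$, as $D$ is reduced.

Thus, if $F$ has anchors, they all contain the variable $o=v\varphi$. By Lemma 14(3), $o\kappa$ is a variable other than $z$. Root every nonground component of $F$ at a variable, choosing $o$ in its component.

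*Mapping $F$ to $H$.* Ground literals of $F$ lie in $A$. For every other $L\in F$, choose a literal of $H$ that $\varepsilon$ sends to $L\kappa$. Since $L$ repeats no variable, this literal is $L\varphi_L$ for a substitution $\varphi_L$ such that $\varphi_L\varepsilon$ agrees with $\kappa$ on $L$.

Suppose $L$ and $L'$ share a variable $w$, and $w\varphi_L\ne w\varphi_{L'}$. These terms have the same image under $\varepsilon$, so one occurs in $S_1$ and the other in $S_2$. As $S_1$ and $S_2$ share no variable, the terms are $t(y_1)$ and $t(y_2)$ for some $t$. In particular $w\kappa$ contains $z$, so $w\ne o$. Consequently $F[w]$ does not contain $o$, and is anchor-free.

We now show, by induction from the leaves, that $\varphi_L$ extends to a map $F[L]\to H$. Let $L'$ be a literal directly below $L$, with parent $w$. By induction some map $F[L']\to H$ sends $w$ to $w\varphi_{L'}$. If this value differs from $w\varphi_L$, the preceding paragraph and Lemma 13 give another map $F[L']\to H$ that sends $w$ to $w\varphi_L$. These maps combine with $\varphi_L$ to a map on $F[L]$. At the root of a component, take the value given by one literal containing the root, and adjust the other subtrees in the same way. Hence $F\succeq H$.

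(1 ⇒ 4). Condition 3 holds and every clause is shallow, so Lemma 3(2) applies.

(4 ⇒ 3). Let $k(C)$ witness the finite duality of $C$. Let $\rho(C)$ contain one variant of each proper specialization $C+X$ with $X\succeq B$ and $|X|\le\max(k(C),|C|)$. This operator is finitely branching and proper. If $C\succ D$, we can step to $C+X$ for some $X\subseteq D$, and this clause still subsumes $D$. Each step increases the size. Once $|C|\ge|D|$ we can step to $C+D\sim D$. So $\rho$ is complete. □

### 5.4 Consequences

A refinement chain between two clauses of an interval stays inside the interval. Hence no search space that contains an infinite interval has an ideal downward operator.

Theorems 7 and 15 also apply to the definite clauses with a fixed head that subsume a given bottom clause with that head. Maps between such clauses fix the head variables. Replacing these variables by new constants and dropping the head therefore turns this space into an interval.

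For unrestricted spaces we recover the downward theorem of [10] with weak completeness in place of completeness. For a binary predicate this can also be read off from the chain of paths in [9].

**Corollary 16.** *Suppose the language has a literal with two distinct variables. Then no finitely branching, proper downward operator on the set of all clauses reaches an equivalent of every clause from $\square$.*

*Proof.* Take a literal $L(x,y)$ with exactly two variables. The clauses $P_n=\{L(x_i,x_{i+1})\mid 0\le i<n\}$ subsume $B=\{L(x,x)\}$. They are pairwise inequivalent, since $P_n\succeq P_m$ only if $n\le m$. The restriction of such an operator to $[\square,B]$ would contradict Theorem 15. □

For the last consequence we use a result of ten Cate et al. [4, Theorem 3.16(1)]. Given finite relational structures $\mathfrak E$ and $\mathfrak B$, it is decidable whether there is a finite set $\mathcal F$ of finite structures with the following property: a finite structure that maps homomorphically to $\mathfrak B$ maps to $\mathfrak E$ iff no member of $\mathcal F$ maps to it.

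**Corollary 17.** *Given clauses $A\succeq B$, it is decidable whether $[A,B]$ is finite up to equivalence, and hence whether it has an ideal downward operator.*

*Proof.* We first show that finite duality of $E\in[A,B]$ is decidable. Take a relation symbol for each nonground literal $L(x_1,\dots,x_n)$, up to renaming, that repeats no variable and generalizes a literal of $B$. Let $\mathfrak E$ and $\mathfrak B$ be the structures on the terms of $E$ and $B$ in which this symbol holds of $\bar t$ iff $L(\bar t)$ belongs to the clause.

Generalizations of $B$ without ground literals correspond to structures that map to $\mathfrak B$. They subsume $E$ iff the structure maps to $\mathfrak E$. Ground literals do not affect finite duality, since each can be tested separately. A finite set $\mathcal F$ as above exists iff failure to map to $\mathfrak E$ is always witnessed by boundedly many tuples. So the cited result decides finite duality.

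By Theorem 15, the interval is infinite iff one of its clauses lacks finite duality. Thus infinity is semidecidable.

To semidecide finiteness, search for a finite set $\mathcal R\subseteq[A,B]$ of clauses $A+F$, with $F$ a forest, that contains an equivalent of $B$ and is closed under $\delta$ up to equivalence. If the interval is finite, such a set exists by Lemma 1. Conversely, given $\mathcal R$ and $D\in[A,B]$, choose a maximally general $C\in\mathcal R$ with $D\succeq C$. Lemma 6 forces $D\sim C$, so the interval is finite. Running both searches in parallel decides the question. □

## 6 Conclusions and Future Research

Bounding a search space by two clauses permits ideal downward refinement under θ-subsumption only when finitely many inequivalent clauses remain. Dropping computability and weakening completeness do not change this. For upward refinement the only obstacle is a dense subinterval. The two directions, which fail together on the unrestricted spaces of [10], therefore differ on intervals.

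We have not determined the complexity of the problem in Corollary 17, nor whether the conditions of Theorem 7 are decidable. It would also be interesting to know whether an interval without a dense subinterval can contain an infinite chain of proper specializations, and whether Theorem 15 has an analogue for logical implication.

## References

1. B. Alexe, B. ten Cate, P.G. Kolaitis, and W.-C. Tan. Characterizing Schema Mappings via Data Examples. *ACM Transactions on Database Systems*, 36(4), 2011.
2. R. Briceño, A. Bulatov, V. Dalmau, and B. Larose. Dismantlability, Connectedness, and Mixing in Relational Structures. arXiv:1901.04398, 2019.
3. B. ten Cate and V. Dalmau. Conjunctive Queries: Unique Characterizations and Exact Learnability. In *ICDT 2021*. arXiv:2008.06824.
4. B. ten Cate, V. Dalmau, M. Funk, and C. Lutz. Extremal Fitting Problems for Conjunctive Queries. In *PODS 2023*. arXiv:2206.05080. Theorem numbers refer to the conference version.
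5. N. Fanizzi, S. Ferilli, et al. Spaces of Theories with Ideal Refinement Operators. In *IJCAI 2003*.
6. T. Feder and M.Y. Vardi. The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction: A Study through Datalog and Group Theory. *SIAM Journal on Computing*, 28:57–104, 1998.
7. J. Fiala, J. Hubička, Y. Long, and J. Nešetřil. Fractal Property of the Graph Homomorphism Order. *European Journal of Combinatorics*, 66:101–109, 2017.
8. J. Foniok, J. Nešetřil, and C. Tardif. Generalised Dualities and Maximal Finite Antichains in the Homomorphism Order of Relational Structures. *European Journal of Combinatorics*, 29:881–899, 2008.
9. J. Hubička, J. Nešetřil, P. Oviedo, and O. Serra. On the Homomorphism Order of Oriented Paths and Trees. arXiv:2201.09365, 2022.
10. P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Existence and Nonexistence of Complete Refinement Operators. In *ECML-94*. Springer, 1994.
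11. B. Larose, C. Loten, and C. Tardif. A Characterisation of First-Order Constraint Satisfaction Problems. *Logical Methods in Computer Science*, 3(4), 2007.
12. J. Nešetřil and C. Tardif. Duality Theorems for Finite Structures (Characterising Gaps and Good Characterisations). *Journal of Combinatorial Theory, Series B*, 80:80–97, 2000.
13. T. Niblett. A Note on Refinement Operators. In *ECML-93*, pages 329–335. Springer, 1993.
14. S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*. LNAI 1228, Springer, 1997.
15. G.D. Plotkin. A Note on Inductive Generalization. *Machine Intelligence*, 5:153–163, 1970.
16. E.Y. Shapiro. Inductive Inference of Theories from Facts. Technical Report 192, Yale University, 1981.
17. A. Tamaddoni-Nezhad and S. Muggleton. The Lattice Structure and Refinement Operators for the Hypothesis Space Bounded by a Bottom Clause. *Machine Learning*, 76:37–72, 2009.
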